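\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}

\title{On the Incoming Boundary Layer in a Small Elliptic Perturbation of a Backward-Forward Parabolic Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The steady state density $F(x,\xi)$ of a Markov-modulated queue in heavy traffic solves an elliptic PDE, which becomes backward-forward parabolic when the diffusion coefficient $D$ vanishes. Formal analysis has found no layer along the incoming half of the boundary, $x=0$, $\xi>a$. For fixed $\xi>a$ and bounded $x$, we prove that the ratio of $F$ to the parabolic solution tends to one if and only if $x\gg D^{1/3}$. No other solution of the parabolic equation is uniformly accurate, in this relative sense, on the scale $D^{1/3}$. We also obtain the asymptotics of $F$ all the way to the boundary, in terms of one universal constant and one universal function. There is an exponentially small layer of width $D^{5/6}$, governed by the first zero of the Airy function.
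\end{abstract}

\section{Introduction}

Let $a,D>0$, and let $F(x,\xi)$ be the probability density on $x>0$, $\xi\in\mathbb R$ with
\begin{gather}
DF_{xx}+(a-\xi)F_x+F_{\xi\xi}+(\xi F)_\xi=0,\label{pde}\\
DF_x(0,\xi)+(a-\xi)F(0,\xi)=0.\label{bc}
\end{gather}
More precisely, $F$ is the joint steady state density of an Ornstein--Uhlenbeck process $\xi_t$ and a reflected Brownian motion with drift $\xi_t-a$ and variance parameter $2D$. Knessl and Tier \cite{KT} derived this model for a queue fed by many on-off sources. Here $x$ measures the queue length, and the server is overloaded when $\xi>a$. For $D=0$ we have a fluid queue, solved by Knessl and Morrison \cite{KM}. Its density $F_0$ in $x>0$ satisfies
\begin{equation}
(\xi-a)F_{0,x}=F_{0,\xi\xi}+(\xi F_0)_\xi\label{par}
\end{equation}
and vanishes on the incoming half of the boundary, $x=0$, $\xi>a$.

Dominici and Knessl \cite{DK} studied the limit $D\to0$ by matched expansions. They found a boundary layer for $\xi<a$ and a corner layer at $(0,a)$. For $\xi>a$ they concluded that there is no layer, and that $F_0$ gives the leading order shape of $F$ down to $x\approx0$. We determine how far this conclusion can be taken. Both densities are very small near the incoming boundary, so we compare them by their ratio, as one does for probabilities of rare events.

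Fix $a,B>0$ and consider the limit
\begin{equation}
D\to0,\qquad D^{1/4}\ll\xi-a\le B,\label{lim}
\end{equation}
which includes every fixed $\xi>a$ once $B$ is large enough. For $0<x\le B$ we prove (Theorem \ref{t3}) that
\begin{equation}
\frac{D(\xi-a)^5}{x^3}\to\mu\in[0,\infty]
\quad\Longrightarrow\quad
\frac{F(x,\xi)}{F_0(x,\xi)}\to e^{\mu/27}.\label{main}
\end{equation}
For fixed $\xi$ the outer solution thus fails at $x\asymp D^{1/3}$, which is much larger than the widths $D$ and $D^{3/4}$ of the layers in \cite{DK}. No other solution of (\ref{par}) repairs the failure, even if it may depend on $D$ (Theorem \ref{t4}).

Theorems \ref{t1} and \ref{t2} give $F$, with relative error $o(1)$, throughout the part of (\ref{lim}) where $F_0$ fails. In particular,
\begin{equation}
F(0,\xi)\sim\frac{\kappa\Ai'(-\alpha)f_1}{D^{5/8}}
\exp\left[\frac{a^2-\xi^2}{4}-\frac{(\xi-a)^2}{4D^{1/2}}
-\frac{3\alpha}{2D^{1/6}}\Bigl(\frac{\xi-a}{2}\Bigr)^{2/3}\right].\label{wall}
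\end{equation}
Here $-\alpha=-2.338\ldots$ is the largest zero of $\Ai$, and $\kappa>0$ is an absolute constant. The constant $f_1=f_1(a)>0$ is that of \cite[(2.32)]{DK}, and may be defined by
\begin{equation}
\int_0^\infty e^{-sx}F_0(x,a)\,dx\sim f_1\Ai(0)s^{-1/6},\qquad s\to\infty.\label{f1}
\end{equation}
Formula (\ref{wall}) gives the true size of the error in the half boundary condition. Since $DF(0,\xi)\,d\xi$ is the rate at which service capacity goes unused, it also tells how rarely an overloaded server is idle.

For $D=0$ the behavior near $(0,a)$ is well understood. It is described by the harmonic function of integrated Brownian motion in \cite{GJW}, and Kim and Weidner \cite{KW} prove sharp expansions for general kinetic Fokker--Planck equations. These works have no diffusion in $x$. For $D>0$ the closest work is that of Tzella, Loghin, Needham and Vanneste \cite{TLNV}, who meet the corner problem of \cite{DK} for active Brownian particles. They approximate its far field formally in five regions. Two of these lie on the incoming side, where they find the solution to be exponentially small, and correspond to $x=O(D)$ and $x=O(D^{1/2})$ here. In the different limit $a\to\infty$ with $D$ fixed, Dominici and Knessl \cite{DK2} found a boundary caustic and its Airy layer by the formal ray method. Airy zeros also occur for Brownian motion kept above a curved barrier \cite{G,FS}. We know of no earlier appearance of the threshold (\ref{main}), and of no rigorous asymptotics for $F$ near the incoming boundary.

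The following picture explains the exponent in (\ref{wall}), but is not used in the proofs. A fluid queue can be short while overloaded only if the input has risen very quickly. When $D>0$, fast service can instead cancel the overload $\eta=\xi_t-a$ as it builds up. The cost is $\int(\dot\eta^2/4+\eta^2/4D)\,dt$, whose infimum is $(\xi-a)^2/(4\sqrt D)$. The queue then stays close to $x=0$, and this confinement produces the Airy term.

\section{Singular Perturbation Analysis}

We use the corner variables of \cite{DK},
\[
\eps=D^{1/4},\qquad x=\eps^3X,\qquad \xi=a+\eps z,
\]
so that (\ref{lim}) means $\eps\to0$ and $1\ll z\le B/\eps$. After preparing the outer and corner solutions, we treat the ranges (i) $X=O(z^{-1/3})$ and (ii) $z^{-1/3}\ll X\ll z^3$, and then compare $F$ with $F_0$. Limits are taken along arbitrary sequences, so we may pass to subsequences. Positive constants $C,c$ may depend on $a$ and $B$, but not on the small parameter $D$.

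Let $\beta,\beta'$ be independent standard Brownian motions, and set
\[
d\xi_t=-\xi_t\,dt+\sqrt2\,d\beta_t,\qquad
dx_t=(a-\xi_t)\,dt+\sqrt{2D}\,d\beta'_t,
\]
starting from $(x,\xi)$. Let $T=\inf\{t:x_t<0\}$ and $M=\sup_t(x-x_t)$, and put
\[
u(x,\xi)=\Prob(T=\infty)=\Prob(M\le x).
\]
We write $u_0$ when $D=0$. The supremum formula for a stationary queue and the reversibility of $\xi_t$ give $F=\phi(\xi)u_x$ and $F_0=\phi(\xi)u_{0,x}$, where $\phi$ is the standard normal density. Moreover
\[
L_Du:=Du_{xx}+(a-\xi)u_x+u_{\xi\xi}-\xi u_\xi=0,\qquad u(0,\xi)=0.
\]
The function $u$ is smooth in $x\ge0$. By hypoellipticity \cite{H}, $u_0$ is a smooth solution of $L_0u_0=0$ in $x>0$. Both functions decrease in $\xi$, increase to $1$ in $x$, and lie strictly between $0$ and $1$ for $x>0$.

Pr\'ekopa's theorem \cite{P} implies that a convex function of a Gaussian vector has a log-concave distribution function. Approximating $M$ by finite maxima, we see that $u$ and $u_0$ are \emph{log-concave in $x$}. In particular $F,F_0>0$ for $x>0$. We shall differentiate asymptotic formulas by means of the following fact, proved by comparing difference quotients.

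\begin{quote}
(C) Let $g_j$ be concave and differentiable on an open interval, and let $h_j''$ be uniformly bounded. If $g_j-h_j\to0$ pointwise, then $g_j'-h_j'\to0$ pointwise.
\end{quote}

We set $V(X,z)=f_1^{-1}\phi(a)\eps^{-1/2}e^{(a^2-\xi^2)/4}u$, and define $\cV$ from $u_0$ in the same way. Then
\begin{gather}
F=NV_X,\qquad F_0=N\cV_X,\qquad N=f_1D^{-5/8}e^{(a^2-\xi^2)/4},\label{N}\\
V_{XX}-zV_X+V_{zz}=qV,\qquad q=\eps^2(\xi^2-2)/4,\label{V}
\end{gather}
and $\cV$ satisfies (\ref{V}) without the first term. A tilde will denote the Laplace transform in $X$, with variable $\theta>0$. For $z>0$, both $v=\tilde V(\theta,\cdot)$ and $v=\tilde\cV(\theta,\cdot)$ are positive nonincreasing solutions of
\begin{equation}
v''=(A''/A+q)v+g,\label{ode}
\end{equation}
where
\[
\begin{array}{lll}
A(z)=\Ai\bigl(\theta^{1/3}(z-\theta)\bigr),& g(z)=V_X(0,z)\ge0&\text{for }\tilde V,\\[2pt]
A(z)=\Ai(\theta^{1/3}z),& g=0&\text{for }\tilde\cV.
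\end{array}
\]

\begin{lemma}\label{l1}
Let $z_*\ge0$, and in the case of $\tilde V$ assume that $z_*\ge2\theta$ or $\theta\le1/2$. Put $r=v/A$ and
\[
I(\theta,z_*)=\int_{z_*}^\infty\frac1{A(z)}\int_z^\infty g(s)\,ds\,dz.
\]
If $\eps^3/\theta\to0$, then uniformly for $z_*\le z\le B/\eps$,
\[
|r(z)-r(z_*)|\le o(1)\,r(z_*)+2I(\theta,z_*).
\]
\end{lemma}

\begin{proof}
We may assume $I<\infty$. The Wronskian $Av'-A'v$ has the integrable derivative $A(g+qv)$. Its limit at infinity is zero, because $v$ is bounded and monotone. Hence
\begin{equation}
r'=-A^{-2}\int_z^\infty A\,(g+qv).\label{r}
\end{equation}
On $[-1/2,\infty)$ we have $-\Ai'(s)/\Ai(s)\ge c(1+|s|)^{1/2}$. Thus $-A'/A\ge c(\theta^{1/3}+\sqrt{\theta z})$ for $z\ge z_*$. Also $|q(z+s)|\le C\eps^2(1+\eps^2s^2)$ for $z\le B/\eps$, and $\theta^{1/3}\ge\eps$. Since $v$ is nonincreasing, the $q$ term in (\ref{r}) is at most $C\eps^2(\theta z)^{-1/2}r$ in modulus. The coefficient of $r$ has integral $O((\eps^3/\theta)^{1/2})$ over $[0,B/\eps]$. The $g$ term has integral at most $I$, and Gronwall's inequality finishes the proof.
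\end{proof}

We invert the transforms by exponential tilting, a standard device (see \cite{FY}).

\begin{lemma}\label{l2}
Consider a sequence of positive, differentiable, log-concave functions $v$ on $(0,\infty)$, and of positive numbers $X,\theta,\sigma$ with $\theta\sigma\to\infty$. Suppose that $e^{\nu X/\sigma}\tilde v(\theta+\nu/\sigma)/\tilde v(\theta)\to e^{\nu^2/2}$ for each real $\nu$. Then
\[
v'(X)\sim\frac{\theta e^{\theta X}\tilde v(\theta)}{\sigma\sqrt{2\pi}}.
\]
\end{lemma}

\begin{proof}
The densities $s\mapsto\sigma e^{-\theta(X+\sigma s)}v(X+\sigma s)/\tilde v(\theta)$ converge in law to $\phi$, since their Laplace transforms converge. Log-concave densities that converge in law to a continuous density converge uniformly \cite[Proposition 2]{CS}. The value at $s=0$ gives $v(X)$, and (C) gives $\sigma(v'(X)/v(X)-\theta)\to0$.
\end{proof}

\subsection{Outer Solution}

The facts that we need about $u_0$ are close to those in \cite{KM,GJW,KW}. We derive them in the form required below.

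We first verify (\ref{f1}), using a time change as in \cite{IW}. Take $D=0$ and $\xi_0=a$, and let $\tau_l$ be the inverse local time of $\xi_t$ at $a$. Then $Y_l=\int_0^{\tau_l}(\xi_s-a)\,ds$ is a L\'evy process tending to $-\infty$. The integral is monotone during each excursion, so $M=\sup Y$. The formulas of Spitzer and Rogozin \cite[Chapter VI]{Be} state that
\[
-\log\E e^{-sM}=\int_0^\infty\E\bigl(1-e^{-sY_l^+}\bigr)\frac{dl}l,
\qquad\int_1^\infty\Prob(Y_l>0)\frac{dl}l<\infty.
\]
Define $\bar\tau_l$ and $\bar Y_l$ in the same way from $a+\sqrt2\beta_t$. Then $\bar Y_l$ has the law of $l^3\bar Y_1$, and $\bar Y_1$ is symmetric stable, so $\E\bigl|\log|\bar Y_1|\bigr|<\infty$. By Girsanov's theorem, the two driving processes up to time $l\le1$ are within $O(\sqrt l)$ in total variation. Since $\Prob(\bar\tau_l>l)=O(\sqrt l)$, so are $Y_l$ and $\bar Y_l$. Dominated convergence now gives
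\begin{align*}
-\log\E e^{-sM}&=\int_0^1\E\bigl(1-e^{-sl^3\bar Y_1^+}\bigr)\frac{dl}l+\text{const}+o(1)\\
&=\tfrac16\log s+\text{const}+o(1).
\end{align*}
This proves (\ref{f1}) with $0<f_1<\infty$. By Karamata's theorem,
\begin{equation}
\phi(a)u_0(x,a)\sim f_1c_0x^{1/6}\quad(x\to0),\qquad c_0=\Ai(0)/\Gamma(7/6).\label{line}
\end{equation}
In particular $u_0(0+,\xi)=0$ for $\xi\ge a$.

Next put $\rho=x^{1/3}+|\xi-a|$. For $\rho\le1$, the process started at $(\rho^3,a)$ reaches $\{x\ge\rho^3,\ \xi\le a-\rho\}$ before time $T$ with probability at least $c$, by scaling and Girsanov's theorem. Hence $u_0(x,\xi)\le u_0(\rho^3,a-\rho)\le Cu_0(\rho^3,a)$. Similarly, if $0\le\xi-a\le Cx^{1/3}$ and $x$ is bounded, then with probability at least $c$ the process reaches $\xi=a$ before $x_t$ falls to $x/2$. By (\ref{line}),
\begin{equation}
u_0\le C\rho^{1/2},\qquad
u_0\ge cx^{1/6}\quad\text{if }0\le\xi-a\le Cx^{1/3},\ x\le2B.\label{size}
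\end{equation}
Since $L_0e^{-a(x-\xi)}=0$ and $\xi_T\ge a$, we also have $1-u_0\le e^{-a(x-\xi+a)}$. These bounds imply
\begin{equation}
\begin{aligned}
|\partial_x^ju_0|&\le C\rho^{1/2-3j}&&(j=1,2,\ \rho\text{ bounded}),\\
|\partial_x^2u_0|&\le Ce^{-ax+2a|\xi|}&&(\rho\ge1).
\end{aligned}\label{der}
\end{equation}
For the first line, rescale $x$ by $\rho^3$ and $\xi-a$ by $\rho$. Away from $x=0$ the interior hypoelliptic estimates apply. Away from $\xi=a$ the equation is uniformly parabolic, with time variable $\pm x$, and the interior parabolic estimates hold up to $x=0$. Indeed, for $\xi>a$ we extend $u_0$ by zero to $x<0$, and for $\xi<a$ these estimates use only larger values of $x$. The second line follows in the same way from the bound on $1-u_0$, using cylinders of $\xi$-width $c/(1+|\xi|)$. These cost only a power of $1+|\xi|$.

Finally let $0<z\le B/\eps$ and $\theta z^3\to\infty$, so that $\eps^3/\theta\to0$. By (\ref{f1}), $\tilde\cV(\theta,0)\sim\Ai(0)\theta^{-7/6}$. Lemma \ref{l1} then yields
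\[
\tilde\cV(\theta,z)\sim\theta^{-7/6}\Ai(\theta^{1/3}z)
\sim\frac{\exp(-\frac23\theta^{1/2}z^{3/2})}{2\sqrt\pi\,\theta^{5/4}z^{1/4}}.
\]
For $X\ll z^3$ take $\theta=z^3/(9X^2)$ and $\sigma^2=\frac16(z/\theta)^{3/2}$. Then $(\theta\sigma)^2=z^3/(18X)\to\infty$, and Taylor's formula verifies the hypothesis of Lemma \ref{l2}. We obtain
\begin{equation}
F_0\sim N\frac{\sqrt z}{2\sqrt3\,\pi X}\exp\Bigl(-\frac{z^3}{9X}\Bigr),\qquad 0<X\ll z^3.\label{F0}
\end{equation}

\subsection{Corner Layer}

The corner supplies the amplitude of the incoming layer, and a rough estimate is enough to fix it. Start the process with $D>0$ at a point with $|\xi-a|\le B$, and put
\[
\Pi(x,\xi)=D(\eps+\rho)^{-11/2}\mathbf 1_{\rho\le1}+De^{-ax+2a|\xi|}.
\]
We claim that
\begin{equation}
\E\int_0^T\Pi(x_t,\xi_t)\,dt\le C\eps^{1/2}.\label{green}
\end{equation}
The Gaussian vector $(x_t,\xi_t)$ has covariance determinant at least $c\min(t^4,1)$. Also $x_t$ has mean at least $at-C$ and variance at most $Ct$. Hence the density of this vector on $\{\rho\le1\}$ is at most $Ct^{-2}$ for all $t>0$. Since $\iint_{x>0}(\eps+\rho)^{-11/2}dx\,d\xi=C\eps^{-3/2}$, the first term of $\Pi$ contributes at most
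\[
CD\int_0^\infty\min(\eps^{-11/2},\eps^{-3/2}t^{-2})\,dt\le C\eps^{1/2}.
\]
By the Cauchy--Schwarz inequality, $\E[e^{-ax_t+2a|\xi_t|};x_t\ge0]\le Ce^{-ct}$. The second term therefore contributes $O(D)$, and (\ref{green}) follows.

By (\ref{der}), $|L_Du_0(x+\eps^3,\xi)|\le C\Pi$. It\^o's formula gives
\begin{equation}
u(x,\xi)+\E[u_0(\eps^3,\xi_T);T<\infty]=u_0(x+\eps^3,\xi)+O(\eps^{1/2}).\label{ito}
\end{equation}
To bound the expectation, choose a smooth $k\ge0$ with $k(z)=0$ for $z\ge0$ and $k(z)=-z$ for $z\le-1$. By (\ref{size}) and monotonicity, $u_0(\eps^3,\xi)\le C\eps^{1/2}(1+k(z))$. Moreover
\[
L_D\bigl(\eps^{1/2}ke^{-X}\bigr)=\eps^{-3/2}e^{-X}\bigl[(1+z)k+k''-\eps\xi k'\bigr]\le C\Pi,
\]
because the bracket is nonpositive outside $[-2,0]$. For a starting point with $z\ge0$, It\^o's formula, Fatou's lemma and (\ref{green}) give $\E[k(z_T);T<\infty]\le C$. Consequently
\begin{equation}
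u(x,\xi)=u_0(x+\eps^3,\xi)+O(\eps^{1/2}),\qquad x\ge0,\quad 0\le\xi-a\le B.\label{close}
\end{equation}
Dropping the expectation in (\ref{ito}), and using $u\le1$ when $|\xi-a|>B$, we also get
\begin{equation}
0\le V\le C(1+X^{1/3}+|z|)^{1/2},\qquad X\ge0,\quad z\in\mathbb R.\label{growth}
\end{equation}

By Schauder estimates, $V$ has subsequential limits as $\eps\to0$, locally in $C^2$ up to $X=0$. By (\ref{line}) and (\ref{close}), each limit $U$ satisfies (\ref{growth}) and
\begin{equation}
U_{XX}-zU_X+U_{zz}=0,\qquad U(0,z)=0,\qquad U(X,0)=c_0X^{1/6}+O(1).\label{U}
\end{equation}

These conditions determine $U$. To see this, run the diffusion $(X_t,z_t)$ with the generator in (\ref{U}). Let $T_0$ be the hitting time of $z=0$, and let $Z=\sup_{t\le T_0}|z_t|$. Both $T_0^{1/4}$ and $Z^{1/2}$ are integrable, and $(T_0Z)^{1/6}\le T_0^{1/4}+Z^{1/2}$. Thus the right side of (\ref{growth}), evaluated along the path, has an integrable supremum on $[0,T_0]$. The difference of two solutions is bounded on $z=0$ and vanishes on $X=0$, so by optional stopping it is bounded everywhere. From any starting point $\Prob(X_t<0)\to1/2$, so L\'evy's zero-one law shows that $X_t$ hits zero almost surely. Stopping there, we find that the difference vanishes.

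Hence $V\to U$, and $U$ does not depend on $a$. It is positive for $X>0$ by the strong maximum principle, and it is log-concave in $X$. The function $f_1U_X$ solves the corner problem (2.23)--(2.24) of \cite{DK}. We regard $U$ as the case $\eps=0$, $q=0$ of $V$.

\subsection{Boundary Layer}

For $z>0$ we introduce
\begin{equation}
\lambda=(z/2)^{2/3},\qquad t=\tfrac32\lambda,\qquad y=\lambda^{1/2}X,\qquad\Phi(y)=\Ai(y-\alpha).\label{var}
\end{equation}
From now on $t$ denotes this coordinate. For fixed $\xi>a$, $y$ is a multiple of $x/D^{5/6}$. We set
\begin{equation}
V=\lambda^{-1/2}\exp\Bigl(\frac{zX}2-\frac{z^2}4+\frac{X^2}{12}-\alpha t\Bigr)W(y,t),\label{W}
\end{equation}
and write $W^0$ when $V=U$. We shall show that $W$ tends to a positive multiple of $\Phi$.

With $\ell(z)=-(\frac13+\alpha\lambda)/z$, equation (\ref{V}) becomes
\begin{multline*}
W_{XX}+W_{zz}+\tfrac13XW_X+(X-z+2\ell)W_z\\
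+\bigl[\lambda(\alpha-y)+\tfrac5{18}X^2+X\ell+\ell^2+\ell'-q\bigr]W=0.
\end{multline*}
Here $\partial_X=\lambda^{1/2}\partial_y$ and $\partial_z=\frac12\lambda^{-1/2}\cT$, where $\cT=\partial_t+\frac y{2t}\partial_y$. In particular $\frac13XW_X-zW_z=-\lambda W_t$. Dividing by $\lambda$, we obtain
\begin{equation}
\cM W:=W_{yy}+(\alpha-y)W-W_t+\zeta\bigl(\cT W+\tfrac59yW\bigr)+\mathcal RW-\frac q\lambda W=0,\label{M}
\end{equation}
where
\[
\zeta=\frac Xz=\frac{9y}{8t^2},\qquad
\mathcal R=O(t^{-2})\cT^2+O(t^{-2})\cT+O(t^{-2})(1+y).
\]
We work in the wedge $t\ge t_0$, $0\le y\le\lambda^2$, where $\zeta\le1/2$. Note that $q\ge-z^{-2}$ for all $z>0$, and that $|q|\le Cz^{-2}$ for $z\le2B/\eps$. On the side $y=\lambda^2$ the exponent in (\ref{W}) is $z^2/48-\alpha t$, so there $W\le Ct^{-2}$ by (\ref{growth}).

\paragraph{A supersolution.}
Given $\delta,b\ge0$, we construct a function $P$ on the wedge with
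\begin{equation}
\cM P\le-bt^{-2},\qquad bt^{-2}\le P\le C(\delta+b/t_0),\qquad P(\cdot,t_0)\ge\delta.\label{P}
\end{equation}
Here $t_0$ is any number above a fixed threshold, and $C$ does not depend on $\delta$, $b$ or $t_0$. Let $\omega=2-e^{-4y}$. There is a constant $C_0$ with
\[
\omega''+(\alpha+2-y/2)\omega\le C_0\Phi-2,
\]
since the left side is below $-2$ for small $y$ and for large $y$. For $b'\ge b$ put
\[
n(t)=\delta e^{-(t-t_0)}+b't^{-2},\qquad m(t)=C_0\int_{t_0}^tn,\qquad P=m\Phi+n\omega.
\]
For large $t_0$ we have $0\le-n'\le n$ and $|n''|\le n$. Then (\ref{M}) gives
\begin{align*}
\cM(n\omega)&\le n\bigl[\omega''+(\alpha+2-y/2)\omega\bigr]\le n(C_0\Phi-2),\\
\cM(m\Phi)&\le-C_0n\Phi+C_1(\delta+b'/t_0)t^{-2}.
\end{align*}
The second line uses $\Phi''+(\alpha-y)\Phi=0$ and the rapid decay of $\Phi$. Taking $b'=b+2C_1\delta$ and $t_0\ge2C_1$, we get $\cM P\le-n$. This proves (\ref{P}).

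\paragraph{Upper bounds.}
Fix $t_0$, and take $\delta$ and $b$ so large that $W\le P$ on the boundary of the wedge for all small $\eps$. In the original variables, $P$ corresponds to a nonnegative supersolution for $L_D$. The process leaves the wedge almost surely and $u$ is bounded, so optional stopping gives $W\le P$ inside. Hence
\begin{equation}
W\le C\bigl(\Phi(y)+t^{-2}\bigr)\label{up}
\end{equation}
in the whole wedge. Letting $\eps\to0$ gives the same bound for $W^0$.

Let $\cM'$ be the elliptic operator $\cM$ without its terms of order zero, and let $t_2$ be large. On the rectangle $0\le y\le1$, $|t-t_2|\le1$, the function $2y(2-y)+(t-t_2)^2$ is mapped by $\cM'$ to $-4-2(t-t_2)+O(t^{-2})\le-1$. For a function $R$ on this rectangle, the maximum principle therefore gives
\begin{equation}
R(0,\cdot)=0,\quad R\le\delta,\quad\cM'R\ge-\delta
\quad\Longrightarrow\quad R(y,t_2)\le4\delta y.\label{loc}
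\end{equation}
This applies to $W$, since $\cM'W\ge-CW$ there. Together with Schauder estimates for bounded $z$, it shows that
\begin{equation}
g(z)=V_X(0,z)\le Ce^{-z^2/4-\alpha t},\qquad z\ge0.\label{g}
\end{equation}

\paragraph{Stability.}
Let $-\alpha_1>-\alpha_2>\cdots$ be the zeros of $\Ai$, and consider a finite sum
\[
p(y,t)=\sum_kc_ke^{-(\alpha_k-\alpha)(t-t_0)}\Ai(y-\alpha_k).
\]
It solves $p_t=p_{yy}+(\alpha-y)p$ and vanishes at $y=0$. Let $t_1$ correspond to $z=2B/\eps$. For $t_0\le t\le t_1$ we have $|\cM p|\le bt^{-2}$ and $|p|\le b$, and $|p|\le bt^{-2}$ on the side of the wedge. Here $b$ depends on the $c_k$ but not on $t_0$.

From (\ref{M}), $\cM e^{10t}<0$ in the wedge when $t_0$ is large. The maximum principle thus holds on the part $t\le t_1$. Comparison with $P+be^{10(t-t_1)}$ shows that, for either sign,
\begin{equation}
\pm(W-p)\le\delta\ \text{ at }t=t_0\quad\Longrightarrow\quad
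\pm(W-p)\le C\Bigl(\delta+\frac b{t_0}\Bigr)+be^{10(t-t_1)}.\label{stab}
\end{equation}
For the upper sign we have increased $b$ by a fixed constant and used (\ref{up}). For the lower sign no increase is needed, as $W\ge0$. For $W^0$ we may let $t_1\to\infty$.

\paragraph{Convergence.}
Given $\delta>0$, fix a large $t_0\ge1/\delta$. Since $W^0>0$ for $y>0$, there is a $\gamma>0$ with $\gamma\Phi-W^0\le\gamma\delta$ at $t=t_0$. We apply (\ref{stab}) with $p=\gamma\Phi$ and $b=C\gamma$, and get $W^0\ge\gamma(\Phi-C\delta)$ for $t\ge t_0$. So $W^0$ stays away from zero on compact subsets of $y>0$ as $t\to\infty$.

The function $\log W^0+y^2/(12\lambda)$ is concave in $y$. Hence along some sequence $t^{(j)}\to\infty$, $W^0$ converges locally uniformly in $y>0$ to a continuous function $p_\infty$ with $0<p_\infty\le C\Phi$. By (\ref{up}) the convergence is uniform on $0\le y\le\lambda^2$. Define
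\[
\kappa=\int_0^\infty p_\infty\Phi\,dy\Big/\int_0^\infty\Phi^2\,dy>0.
\]
This number is constructed from $U$ alone, so it does not depend on $a$ or $B$.

The functions $\Ai(y-\alpha_k)$ are the Dirichlet eigenfunctions of $-\partial_y^2+y$. Their span is dense in its form domain, and hence in $C_0(0,\infty)\cap L^2$. Given $\delta>0$, we can therefore choose the $c_k$ so that $|c_1-\kappa|\le\delta$ and $|p(\cdot,t_0)-p_\infty|\le\delta/3$. Next choose $t_0=t^{(j)}$ so large that $b/t_0\le\delta$ and $|W^0(\cdot,t_0)-p_\infty|\le\delta/3$. Since $V\to U$, we have $|W-p|\le\delta$ at $t=t_0$ for small $\eps$.

In the limit (\ref{lim}) both $t$ and $t_1-t$ tend to infinity, and $p\to c_1\Phi$ uniformly. As $\delta$ is arbitrary, (\ref{stab}) gives $W-\kappa\Phi\to0$ uniformly in $y$. Applying (\ref{loc}) to $\pm(W-\kappa\Phi)$, we conclude that
\begin{equation}
W=\kappa\Phi(y)+o(1)\min(y,1),\qquad0\le y\le\lambda^2.\label{conv}
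\end{equation}
The same holds for $W^0$ as $t\to\infty$.

Now let $y$ be bounded. For $y>0$ we apply (C) to the functions
\[
\log W(sy,t)+\frac{s^2y^2}{12\lambda}\quad\text{and}\quad\log\bigl(\kappa\Phi(sy)\bigr),\qquad\tfrac12<s<2.
\]
This gives $yW_y/W=y\Phi'/\Phi+o(1)$, and so $W_y=\kappa\Phi'+o(1)$. At $y=0$ the last relation follows directly from (\ref{conv}). We differentiate (\ref{W}) and use $\Phi'(y)-\Phi'(0)=O(\Phi(y))$ to reach the following result.

\begin{theorem}\label{t1}
There is an absolute constant $\kappa>0$ such that, in the limit (\ref{lim}) with $0\le X=O(z^{-1/3})$,
\[
F\sim\kappa N\bigl[\Ai'(-\alpha)+\lambda\Ai(y-\alpha)\bigr]
\exp\Bigl(\frac{zX}2-\frac{z^2}4-\frac32\alpha\lambda\Bigr),
\]
where $N$, $\lambda$ and $y$ are given by (\ref{N}) and (\ref{var}). In particular (\ref{wall}) holds.
\end{theorem}

\subsection{Ray Region}

We return to (\ref{ode}), with $A(z)=\Ai(\theta^{1/3}(z-\theta))$. For $U$ we have $q=0$, and (\ref{r}) shows that $r=\tilde U/A$ is nonincreasing for $z\ge2\theta$. We may thus define
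\begin{equation}
\Lambda(\theta)=\theta^{7/6}\lim_{z\to\infty}\frac{\tilde U(\theta,z)}{\Ai(\theta^{1/3}(z-\theta))},\label{Lam}
\end{equation}
and $0\le r(z_*)-r(\infty)\le I(\theta,z_*)$. By (\ref{g}), for both $V$ and $U$,
\begin{equation}
I(\theta,z_*)\le C\int_{z_*}^\infty\frac{e^{-z^2/4-\alpha t}}{(1+z)A(z)}\,dz.\label{I}
\end{equation}
For bounded $\theta$ this is $O(e^{-z_*^2/5})$. The limit in (\ref{Lam}) is therefore locally uniform, and $\Lambda$ is continuous.

We claim that $\Lambda>0$, that
\begin{equation}
\Lambda(0+)=1,\qquad
\Lambda(\theta)\sim2\sqrt\pi\,\kappa\,\theta^{5/6}\exp\Bigl(-\frac{\theta^2}3-\frac32\alpha\theta^{2/3}\Bigr)\quad(\theta\to\infty),\label{ends}
\end{equation}
and that in the limit (\ref{lim}),
\begin{equation}
\tilde V(\theta,z)\sim\theta^{-7/6}\Lambda(\theta)A(z)
\quad\text{if }\ \theta z^3\to\infty\ \text{ and }\ z-2\theta\gg z^{1/3}.\label{tr}
\end{equation}
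The first condition in (\ref{tr}) gives $\eps^3/\theta\to0$, so Lemma \ref{l1} applies. There are three cases.

Suppose that $\theta\to0$, and take $z_*=0$. By (\ref{close}) and (\ref{f1}), or by (\ref{U}) in the case of $U$, we have $r(0)\sim\theta^{-7/6}$. Since $I=O(1)$, also $r(z)\sim\theta^{-7/6}$. This gives $\Lambda(0+)=1$ and (\ref{tr}).

Suppose that $\theta\to\infty$, and take $z_*=2\theta+2s\theta^{1/3}$ with $s>0$ fixed. Eventually $z_*\le z$. At $z_*$ we have $t=\frac32\theta^{2/3}+s+o(1)$ and
\[
A(z_*)\sim\frac1{2\sqrt\pi\,\theta^{1/3}}\exp\Bigl(-\frac{z_*^2}4+\frac{\theta^2}3+\frac{s^3}3\Bigr).
\]
From (\ref{W}),
\[
\tilde V(\theta,z_*)=\lambda^{-1}e^{-z_*^2/4-\alpha t}\int_0^\infty e^{s\theta^{1/3}X+X^2/12}\,W\,dy.
\]
By (\ref{conv}) the integrands converge to $\kappa e^{sy}\Phi(y)$, uniformly on bounded sets. They are log-concave on the whole half-line, so they have a common exponentially decaying bound, and the integrals converge. Writing
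\[
J(\theta)=2\sqrt\pi\,\kappa\,\theta^{-1/3}\exp\bigl(-\tfrac13\theta^2-\tfrac32\alpha\theta^{2/3}\bigr),
\]
we obtain
\[
\frac{r(z_*)}{J(\theta)}\to e^{-s^3/3}\int_{-\alpha}^\infty e^{sy}\Ai(y)\,dy.
\]
The right side tends to $1$ as $s\to\infty$, since $\int_{\mathbb R}e^{sy}\Ai(y)\,dy=e^{s^3/3}$.

To bound $I$, note that $\frac23\theta^{1/2}(z-\theta)^{3/2}-z^2/4$ decreases in $z$ and equals $-\theta^2/3$ at $z=2\theta$. Thus $1/A(z)\le Cz^{1/3}e^{z^2/4-\theta^2/3}$ for $z\ge2\theta$, and (\ref{I}) gives
\[
I\le Ce^{-\theta^2/3}\int_{z_*}^\infty z^{-2/3}e^{-\alpha t}\,dz\le Ce^{-\alpha s}J(\theta).
\]
Letting $s\to\infty$ after $\theta\to\infty$, we get $r(z)\sim J(\theta)$ for $V$, and $r(\infty)\sim J(\theta)$ for $U$. This proves (\ref{ends}), and (\ref{tr}) in this case.

Finally suppose that $\theta\to\theta_0\in(0,\infty)$. For fixed $z_*$, $\tilde V(\theta,z_*)\to\tilde U(\theta_0,z_*)$ by (\ref{growth}). Taking $z_*$ large, we get $r(z)\to\theta_0^{-7/6}\Lambda(\theta_0)$. It remains to show that this is not zero. If it were, then $\tilde U(\theta_0,z)\le A(z)I(\theta_0,z)=O(e^{-z^2/5})$. But (\ref{ends}) provides a $\theta_1>\theta_0$ with $\Lambda(\theta_1)>0$, and then $\tilde U(\theta_0,z)\ge\tilde U(\theta_1,z)\ge e^{-Cz^{3/2}}$ for large $z$. This contradiction completes the proof of the claims.

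We now invert (\ref{tr}), which we write as
\[
\tilde V\sim\frac{\Lambda(\theta)e^{\theta^2/3}}{2\sqrt\pi\,\theta^{5/4}(z-\theta)^{1/4}}\;e^{\psi(\theta)},\qquad
\psi(\theta)=-\tfrac23\theta^{1/2}(z-\theta)^{3/2}-\tfrac13\theta^2.
\]
Put $w=\sqrt{(z-\theta)/\theta}$. The saddle point equation $X=-\psi'(\theta)$ becomes
\begin{equation}
z=\theta(1+w^2),\qquad 3X=\theta(w-1)^2(w+2),\qquad w>1,\label{ray}
\end{equation}
and $\sigma^2:=\psi''(\theta)=Q(w)/(6w)$, where
\begin{equation}
Q(w)=(w-1)(w^3+w^2+7w+3).\label{Q}
\end{equation}
As $\theta$ runs over $(0,z/2)$, $-\psi'$ decreases from $\infty$ to $0$. So (\ref{ray}) determines $\theta$ and $w$. The curves of constant $\theta$ are rays that leave the boundary tangentially at $z=2\theta$.

The range $z^{-1/3}\ll X\ll z^3$ corresponds to $z^{-2/3}\ll w-1\ll z^2$. We have
\[
\theta\asymp z/w^2,\qquad z-2\theta\asymp z(w-1)/w,\qquad\sigma^2\asymp(w-1)w^2.
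\]
Hence the conditions in (\ref{tr}) hold, and $\theta\sigma$, $(z-2\theta)\sigma$ and $\theta^{1/3}\sigma$ all tend to infinity. A change of order $1/\sigma$ in $\theta$ therefore multiplies $\theta$, $z-\theta$, $z-2\theta$ and $\psi''$ by $1+o(1)$. The same is true of $\Lambda(\theta)e^{\theta^2/3}$, by (\ref{ends}), continuity and positivity. Taylor's formula now verifies the hypothesis of Lemma \ref{l2}, which yields the following.

\begin{theorem}\label{t2}
In the limit (\ref{lim}) with $z^{-1/3}\ll X\ll z^3$,
\[
F\sim N\,\frac{\sqrt3\,\Lambda(\theta)}{2\pi\sqrt{\theta\,Q(w)}}\,
\exp\Bigl[-\frac{\theta^2}3(w^3+3w-2)\Bigr],
\]
where $\theta$, $w$ and $Q$ are given by (\ref{ray}) and (\ref{Q}). The function $\Lambda$ is positive and continuous, does not depend on $a$, and satisfies (\ref{ends}).
\end{theorem}

\subsection{Breakdown of the Outer Solution}

Let $0<x\le B$, and suppose that $D(\xi-a)^5/x^3=z^5/X^3$ tends to $\mu\in[0,\infty]$. After passing to a subsequence, we are in one of three cases.

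First let $X\ge cz^3$, so that $\mu=0$ and $x\gg\eps^3$. By (\ref{size}), (\ref{der}) and (\ref{close}), $u(sx,\xi)\sim u_0(sx,\xi)$ for $1/2<s<2$, and $h(s)=\log u_0(sx,\xi)$ has a bounded second derivative there. By (C), $xu_x/u=h'(1)+o(1)$. Thus $F/F_0\to1$, provided that $h'(1)$ stays away from zero. If $x$ has a positive limit, this follows from $F_0>0$. If $x\to0$, then (\ref{size}) gives $h(S)-h(1)\ge1$ for a large fixed $S$, and concavity gives $h'(1)\ge1/S$.

Next let $z^{-1/3}\ll X\ll z^3$. Theorem \ref{t2} and (\ref{F0}) give
\begin{equation}
\frac F{F_0}\sim\frac{(w-1)^2(w+2)}{\sqrt{(1+w^2)Q(w)}}\;\Lambda(\theta)e^{\theta^2/3}\;e^{\Delta},\label{ratio}
\end{equation}
where
\[
\Delta=\frac{z^3}{9X}-\frac{\theta^2}3(w^3+3w-1)
=\theta^2\,\frac{3w^4-w^3+12w^2-9w+3}{3(w-1)^2(w+2)}.
\]
If $\mu<\infty$, then $w\ge cz^{2/3}$ and $\theta\to0$. The factors before $e^\Delta$ tend to $1$, and $\Delta\sim\theta^2w\sim z^5/(27X^3)$. So $F/F_0\to e^{\mu/27}$.

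If $\mu=\infty$, we use $\Delta\ge c\theta^2$ and $\Lambda(\theta)e^{\theta^2/3}\ge c\exp(-C\theta^{2/3})$. For $w\ge2$ the algebraic factor in (\ref{ratio}) is bounded below and $\Delta\asymp z^5/X^3\to\infty$. For $w\le2$ this factor is at least $c/z$ and $\Delta\ge cz^2$. In both cases $F/F_0\to\infty$.

Finally let $X=O(z^{-1/3})$, so that $\mu=\infty$. Then $F\ge Ne^{-z^2}$ by Theorem \ref{t1}, while $F_0\le N\exp(-cz^{10/3})$ by (\ref{F0}). Again $F/F_0\to\infty$, and (\ref{main}) is proved.

\begin{theorem}\label{t3}
In the limit (\ref{lim}) with $0<x\le B$, if $D(\xi-a)^5/x^3\to\mu\in[0,\infty]$, then $F/F_0\to e^{\mu/27}$. In particular, in this range $F\sim F_0$ if and only if $x\gg D^{1/3}(\xi-a)^{5/3}$.
\end{theorem}

One might try to improve $F_0$ by shifting it, or by letting the coefficients in its eigenfunction series depend on $D$. The next result rules out every modification of this kind.

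\begin{theorem}\label{t4}
Fix $0<x_1<x_2$ and $a<\xi_1<\xi_2$, and let
\[
\Omega_D=[x_1D^{1/3},x_2D^{1/3}]\times[\xi_1,\xi_2].
\]
There is a $c>0$ such that, for all small $D$, every $C^2$ solution $G$ of (\ref{par}) on $\Omega_D$ satisfies $\sup_{\Omega_D}|G/F-1|\ge c$.
\end{theorem}

\begin{proof}
Otherwise $G/F\to1$ uniformly along a sequence $D\to0$. Put $\eta=\xi-a$ and $v=e^{\xi^2/4}G$. Then $v_{\eta\eta}-\eta v_x=\frac14(\xi^2-2)v$. By Theorem \ref{t3} and (\ref{F0}), uniformly on $\Omega_D$,
\[
v\sim\text{const}\cdot\frac{\sqrt\eta}x\exp\Bigl(-\frac{\eta^3}{9x}+\frac{D\eta^5}{27x^3}\Bigr).
\]
Take a smooth cutoff $\chi\ge0$ supported in $(x_1,x_2)$ and equal to $1$ on an open interval. Choose $s_0>0$ and a short closed interval $K\subset(\xi_1-a,\xi_2-a)$ such that $\eta^{3/2}/(3\sqrt{s_0})$ lies in that open interval for all $\eta\in K$. Let $s=s_0D^{-2/3}$ and
\[
\hat v(\eta)=\int\chi(xD^{-1/3})e^{-sx}v\,dx,\qquad A(\eta)=\Ai(s^{1/3}\eta).
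\]
By Laplace's method there are constants $c_D$ such that $r=\hat v/(c_DA)$ converges uniformly on $K$ to $r_\infty=\exp(s_0^{3/2}\sqrt\eta)$.

On the other hand, integration by parts gives $\hat v''=(s\eta+O(1))\hat v$, since the term containing $\chi'$ is exponentially smaller than $\hat v$. Hence $r''+2(A'/A)r'=O(1)$. We divide by $\sqrt s$ and note that $s^{-1/2}A'/A\to-\sqrt\eta$ in $C^1(K)$. Passing to the limit in the sense of distributions gives $r_\infty'=0$, a contradiction.
\end{proof}

\section{Conclusion}

For fixed $\xi>a$, the density passes through the following scales as $x$ decreases to zero.
\begin{center}
\begin{tabular}{ll}
scale & behavior\\ \hline
$D^{1/3}\ll x\le B$ & $F\sim F_0$\\
$x\asymp D^{1/3}$ & $F\sim F_0\exp[D(\xi-a)^5/(27x^3)]$\\
$x\asymp D^{3/8}$ & the same formula, multiplied by $\Lambda(\theta)$\\
$x\asymp D^{1/2}$ & rays leaving the boundary (Theorem \ref{t2})\\
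$x\asymp D^{5/6}$ & Airy profile (Theorem \ref{t1})\\
$x=O(D)$ & $F\sim F(0,\xi)(1+s)e^s$, where $s=(\xi-a)x/(2D)$
\end{tabular}
\end{center}
The third line follows from (\ref{ratio}) with $\theta\asymp1$ and $w\to\infty$. From the second line on, both $F$ and $F_0$ are smaller than every power of $D$. This is why the search in \cite{DK}, for a layer whose amplitude is a power of $D$, found nothing on this side.

By (\ref{Lam}), $f_1\theta^{-1/6}\Lambda(\theta)$ plays the role, on the positive axis, of the function $f$ left undetermined in \cite[(2.25)]{DK}. The first relation in (\ref{ends}) agrees with the matching condition found there, and the second gives the behavior at $+\infty$. Both $\kappa$ and $\Lambda$ are determined by the parameter-free problem (\ref{growth})--(\ref{U}). We have not evaluated them in closed form, and our proofs give no rate for the $o(1)$ errors.

\end{document}
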